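# A Direct Convergence Proof for Hard-Constrained Inconsistent Feasibility Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the theorem of Combettes and Bondon on the weak convergence of relaxed gradient projections in a Hilbert space. The hypotheses are theirs: the convex objective attains its minimum on a closed convex set, its gradient is $\eta$-cocoercive there, the step size lies in $]0,2\eta]$, and the relaxations $\lambda_n\in[0,1]$ satisfy $\sum\lambda_n(1-\lambda_n)=+\infty$. The objective gap is bounded by two nonnegative terms, one controlled by the decrease of the objective and the other by the decrease of the distance to a solution. A telescoping sum then replaces the fixed-point reformulation, asymptotic regularity, and the demiclosedness principle. It also gives an explicit bound on the gap.**

***Index Terms*—Cocoercive gradient, Fejér monotonicity, gradient projection, Hilbert space, inconsistent constraints, weak convergence.**

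## I. Problem Statement

Let $\mathcal H$ be a real Hilbert space, and write $\langle\cdot\mid\cdot\rangle$, $\|\cdot\|$, and $d$ for its scalar product, norm, and distance. Let $C\subset\mathcal H$ be nonempty, closed, and convex, with projector $P$. The set $C$ is boundedly compact if its closed bounded subsets are compact. Given a convex function $\Phi:\mathcal H\to\,]-\infty,+\infty]$, put $\alpha^\star=\inf\Phi(C)$ and consider the problem

$$\text{Find } x^\star\in G=\{x\in C\mid\Phi(x)=\alpha^\star\}.\tag{1}$$

In the signal synthesis model of Combettes and Bondon [6], $C$ collects the signals that obey the hard constraints, and $\Phi=\sum_i f_i\circ\max\{0,g_i\}$ penalizes violations of the soft convex constraints $g_i\le0$. The functions $f_i$ are increasing and convex, so $\Phi$ is convex. The principal convergence theorem of that paper, [6, Prop. 7], concerns the iteration

$$x_0\in C,\qquad(\forall n\in\mathbb N)\quad x_{n+1}=(1-\lambda_n)x_n+\lambda_nP\big(x_n-\gamma\nabla\Phi(x_n)\big).\tag{2}$$

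It assumes that $G\neq\varnothing$, that $\nabla\Phi$ is $\eta$-cocoercive on $C$, that $\gamma\in\,]0,2\eta]$, and that $(\lambda_n)_{n\ge0}\subset[0,1]$ satisfies $\sum_{n\ge0}\lambda_n(1-\lambda_n)=+\infty$. The conclusion is weak convergence to a point of $G$, and strong convergence if $C$ is boundedly compact. Earlier analyses of (2) follow two main routes.

- **Route 1** [3], [6]: Set $T=P\circ(\mathrm{Id}-\gamma\nabla\Phi)$. One shows that a) $G=\operatorname{Fix}T$ and b) both factors of $T$ are nonexpansive. One then applies the Krasnosel'skii–Mann theorem with Groetsch's condition [7], [3, Th. 5.15] (see [2] for a recent formalization). Its proof consists of c) a Fejér inequality, d) the decrease of $\|Tx_n-x_n\|$ to $0$, e) the demiclosedness of $\mathrm{Id}-T$, and f) Opial's argument [10]. This is the simplest earlier proof of the full theorem that we know.
- **Route 2** [8], [9], [11]: One works with the decrease of $\Phi$, assuming only that $\nabla\Phi$ is $(1/\eta)$-lipschitzian. The closest results are those of Salzo [11] and, for $\lambda_n\equiv1$, May [9]. For prescribed parameters they keep $\gamma\lambda_n$ away from $2\eta$, which makes $\sum_{n\ge0}\|x_{n+1}-x_n\|^2$ finite. This series can diverge under the hypotheses of [6].

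In this paper, we prove the full theorem by working with objective values, as in Route 2, but without summing the squared steps. Of Route 1 we retain only f) and a version of c) that is obtained directly from the projection inequality. Steps a), b), d), and e) are replaced by two one-line estimates. The quantity that we telescope combines the objective with a squared distance, an idea taken from the continuous-time analyses of Antipin [1] and Bolte [4]. Our contribution is the way a discrete step is estimated, which remains valid when $\gamma=2\eta$ and $\lambda_n\to1$.

Section II analyzes a single iteration, and Section III states the convergence results. Section IV examines the limiting step size on an example, and Section V discusses the scope of the argument. All proofs are in Appendix A.

## II. Mathematical Analysis

### A. General Formulation

We assume from now on that $G\ne\varnothing$, that $\Phi$ is finite and Fréchet differentiable at every point of $C$, and that $\nabla\Phi$ is $\eta$-cocoercive on $C$ for some $\eta>0$, i.e.,

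$$(\forall(x,z)\in C^2)\quad\langle\nabla\Phi(x)-\nabla\Phi(z)\mid x-z\rangle\ge\eta\|\nabla\Phi(x)-\nabla\Phi(z)\|^2.\tag{3}$$

The main proof uses only the following background facts. First, the projector satisfies [3, Th. 3.16]

$$(\forall x\in\mathcal H)(\forall z\in C)\quad\langle x-P(x)\mid z-P(x)\rangle\le0.\tag{4}$$

Second, differentiating $\Phi$ at the two ends of the segment from $x\in C$ to $p\in G$ gives

$$\Phi(x)-\alpha^\star\le\langle\nabla\Phi(x)\mid x-p\rangle\quad\text{and}\quad\langle\nabla\Phi(p)\mid x-p\rangle\ge0.\tag{5}$$

Third, bounded sequences in $\mathcal H$ have weakly convergent subsequences, and closed convex sets are weakly closed [3, Lemma 2.45 and Th. 3.34].

### B. Splitting the Objective Gap

Take $\gamma\in\,]0,2\eta]$ and $(\lambda_n)_{n\ge0}\subset[0,1]$ in (2). The iterates stay in $C$ by convexity. Put

$$e_n=\Phi(x_n)-\alpha^\star\quad\text{and}\quad\mu_n=\lambda_n(1-\lambda_n).$$

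Now fix $n\in\mathbb N$ and $p\in G$, and set

$$v=\gamma\nabla\Phi(x_n),\qquad y=P(x_n-v),\qquad u=x_n-y,$$

so that $x_{n+1}=x_n-\lambda_nu$. The analysis rests on the two numbers

$$a=\langle u\mid x_n-p\rangle\quad\text{and}\quad b=\langle v-u\mid u\rangle.$$

*Proposition 1:* The numbers $a$ and $b$ are nonnegative, and the following hold.

i) $\gamma e_n\le a+b$.

ii) $\lambda_nb\le\gamma(e_n-e_{n+1})$.

iii) $2\mu_na\le\|x_n-p\|^2-\|x_{n+1}-p\|^2$.

Thus, a large gap forces $a$ or $b$ to be large. The first brings the iterate closer to $p$, and the second lowers the objective.

## III. Convergence Results

### A. The Main Theorem

By ii) and iii), the sequences $(e_n)_{n\ge0}$ and $(\|x_n-p\|)_{n\ge0}$ are nonincreasing for every $p\in G$. Multiplying i) by $\mu_n/\gamma$ and using ii), iii), and $\mu_n\le\lambda_n$, we obtain

$$\mu_ne_n\le e_n-e_{n+1}+\frac{\|x_n-p\|^2-\|x_{n+1}-p\|^2}{2\gamma}.\tag{6}$$

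The right-hand side telescopes. This yields [6, Prop. 7], together with an error bound.

*Proposition 2:* Under the assumptions of Section II-A, let $(x_n)_{n\ge0}$ be generated by (2), where $\gamma\in\,]0,2\eta]$, $(\lambda_n)_{n\ge0}\subset[0,1]$, and $\sum_{n\ge0}\lambda_n(1-\lambda_n)=+\infty$. Then

$$(\forall n\in\mathbb N)\quad\Phi(x_n)-\alpha^\star\le\frac{\Phi(x_0)-\alpha^\star+d(x_0,G)^2/(2\gamma)}{1+\sum_{k<n}\lambda_k(1-\lambda_k)},\tag{7}$$

and $(x_n)_{n\ge0}$ has a weak limit in $G$. This limit is a strong one when $C$ is boundedly compact.

### B. Application to Proximity Functions

Let $S_1,\dots,S_m$ be nonempty closed convex sets with projectors $P_1,\dots,P_m$, and let $w_1,\dots,w_m$ be positive weights with sum $1$. The associated proximity function is

$$\Phi=\frac12\sum_{i=1}^mw_i\,d(\cdot,S_i)^2.\tag{8}$$

For this objective we recover [6, Prop. 9], the result used in [6] to unify the under-relaxed alternating projection method and the parallel projection method.

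*Proposition 3:* Let $\Phi$ be given by (8), and suppose that $G\ne\varnothing$. Let $x_0\in C$, $\gamma\in\,]0,2]$, and $(\lambda_n)_{n\ge0}\subset[0,1]$ with $\sum_{n\ge0}\lambda_n(1-\lambda_n)=+\infty$. Then the conclusions of Proposition 2 hold for the iteration

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nP\Big((1-\gamma)x_n+\gamma\sum_{i=1}^mw_iP_i(x_n)\Big).\tag{9}$$

### C. Variable Step Sizes

Step d) of Route 1 compares successive residuals of one and the same operator. Proposition 1 involves a single iteration, so the step size may change with $n$. The following extension is not needed for Proposition 2.

*Proposition 4:* Under the assumptions of Section II-A, replace $\gamma$ in (2) by $\gamma_n\in\,]0,2\eta]$, and take $(\lambda_n)_{n\ge0}\subset[0,1]$ such that

$$\sum_{n\ge0}\gamma_n\lambda_n(2\eta-\gamma_n\lambda_n)=+\infty.\tag{10}$$

Then $\Phi(x_n)\to\alpha^\star$, and $(x_n)_{n\ge0}$ has a weak limit in $G$. This limit is a strong one when $C$ is boundedly compact.

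Condition (10) admits $\lambda_n\equiv1$, and hence unrelaxed alternating projections. For two closed affine subspaces whose distance is attained, and with $\lambda_n\equiv1$, Thao [12] proved strong convergence under an equivalent condition.

## IV. Example: The Limiting Step Size

Let $\mathcal H=C=\mathbb R$, with the single soft constraint set $S_1=\{0\}$. Then $\Phi(x)=x^2/2$, $\eta=1$, and $G=\{0\}$. With $x_0=1$ and $\tau_n=\gamma_n\lambda_n$, we have

$$x_{n+1}=(1-\tau_n)x_n\quad\text{and}\quad x_n^2=\prod_{k<n}\big(1-\tau_k(2-\tau_k)\big).\tag{11}$$

- **Scenario 1:** Let $\gamma_n\equiv2$ and $2\lambda_n=1+\sqrt{(n+1)/(n+2)}$. Then $\mu_n=1/(4n+8)$, so Proposition 2 applies. Here $x_n=(-1)^n/\sqrt{n+1}$, and $\sum_{n\ge0}|x_{n+1}-x_n|^2=+\infty$. An argument that needs square-summable steps therefore cannot prove the full theorem.
- **Scenario 2:** Suppose that no $\tau_n$ equals $1$ and that the series in (10) converges. The product in (11) then has a positive limit, and $(x_n)_{n\ge0}$ does not approach $G$. Thus, for parameters with $\tau_n\ne1$ for all $n$, condition (10) is also necessary in this example.

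## V. Concluding Remarks

The proof of the main theorem consists of three estimates on one iteration, a telescoping sum, and Opial's argument. It is simpler than Route 1 in that it requires fewer intermediate results and none from fixed-point theory. Route 1 is not long when written out, so the saving lies more in prerequisites than in lines. The reason for it is that the lower level sets of $\Phi$ in $C$ are convex, whereas those of $x\mapsto\|Tx-x\|$ need not be. Optimality of weak cluster points is therefore immediate, and no demiclosedness principle is needed.

Estimate ii) uses the fact that the forward step follows a gradient. We have consequently not reproved the Krasnosel'skii–Mann theorem for arbitrary nonexpansive operators. Nor have we treated the linear rate under strong monotonicity [6, Prop. 5] or the anchored algorithm of [6, Props. 8 and 10].

## Appendix A
## Proofs

*Proof of Proposition 1:* Applied to the point $x_n-v$, (4) reads

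$$(\forall z\in C)\quad\langle v-u\mid y-z\rangle\le0.\tag{A1}$$

The choice $z=x_n$ gives $b\ge0$.

i) By (5) and (A1) with $z=p$,

$$\gamma e_n\le\langle v\mid x_n-p\rangle=a+b+\langle v-u\mid y-p\rangle\le a+b.$$

ii) By (3), the Cauchy–Schwarz inequality, and $\gamma\le2\eta$, the map $\gamma\nabla\Phi$ is $2$-lipschitzian on $C$. Integrating along the segment $[x_n,x_{n+1}]\subset C$, as in the classical descent lemma, we get

$$\gamma(e_n-e_{n+1})=\int_0^{\lambda_n}\langle\gamma\nabla\Phi(x_n-tu)\mid u\rangle\,dt\ge\lambda_n\langle v\mid u\rangle-\lambda_n^2\|u\|^2\ge\lambda_nb.$$

iii) Put $w=v-\gamma\nabla\Phi(p)$. Then $\langle w\mid x_n-p\rangle\ge\|w\|^2/2$ by (3). We use (A1), then (5), and then complete a square, as is customary with cocoercive operators (see, e.g., [5]):

$$a-\|u\|^2=\langle u\mid y-p\rangle\ge\langle v\mid y-p\rangle\ge\langle w\mid y-p\rangle\ge\frac{\|w\|^2}2-\langle w\mid u\rangle\ge-\frac{\|u\|^2}2.\tag{A2}$$

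Hence $2a\ge\|u\|^2\ge0$, and

$$\|x_n-p\|^2-\|x_{n+1}-p\|^2=2\lambda_na-\lambda_n^2\|u\|^2\ge2\mu_na.\tag{A3}$$

□

*Proof of Proposition 2:* Let $p\in G$. Since $(e_k)_{k\ge0}$ is nonincreasing, summing (6) gives

$$e_n\sum_{k<n}\mu_k\le\sum_{k<n}\mu_ke_k\le e_0-e_n+\frac{\|x_0-p\|^2}{2\gamma}.\tag{A4}$$

Taking the infimum over $p\in G$ proves (7). In particular, $e_n\to0$.

The sequence $(x_n)_{n\ge0}$ is bounded because $\|x_n-p\|\le\|x_0-p\|$. For every $\varepsilon>0$, it eventually lies in the convex set $\{x\in C\mid\Phi(x)\le\alpha^\star+\varepsilon\}$, which is closed since $\Phi$ is continuous on $C$. All its weak sequential cluster points therefore belong to $G$. Following Opial [10], let $p$ and $q$ be two of them. Then

$$2\langle x_n\mid p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$

converges, since both distances are nonincreasing. Passing to the two subsequences gives $\langle p\mid p-q\rangle=\langle q\mid p-q\rangle$, i.e., $p=q$. Hence $(x_n)_{n\ge0}$ converges weakly to a point $p\in G$.

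If $C$ is boundedly compact, some subsequence converges strongly, necessarily to $p$. The nonincreasing sequence $(\|x_n-p\|)_{n\ge0}$ then tends to $0$. □

*Proof of Proposition 3:* The convex function $d(\cdot,S_i)^2/2$ is Fréchet differentiable on $\mathcal H$ with gradient $Q_i=\mathrm{Id}-P_i$ [3, Cor. 12.31]. Thus $\nabla\Phi=\sum_iw_iQ_i$, and (9) coincides with (2). Given $x$ and $z$ in $\mathcal H$, adding two instances of (4) for $S_i$ yields $\langle Q_ix-Q_iz\mid P_ix-P_iz\rangle\ge0$. By convexity of $\|\cdot\|^2$, it follows that

$$\langle\nabla\Phi(x)-\nabla\Phi(z)\mid x-z\rangle\ge\sum_iw_i\|Q_ix-Q_iz\|^2\ge\|\nabla\Phi(x)-\nabla\Phi(z)\|^2.$$

Proposition 2 therefore applies with $\eta=1$. □

*Proof of Proposition 4:* Fix $n$ and $p\in G$. Proposition 1 holds with $\gamma=\gamma_n$, so the gaps and the distances to $p$ are still nonincreasing. Put $\theta=\gamma_n/(2\eta)\in\,]0,1]$. By (3), $\langle w\mid x_n-p\rangle\ge\|w\|^2/(2\theta)$, and (A2) improves to $2a\ge(2-\theta)\|u\|^2$. Since $2-\theta-\lambda_n\ge1-\theta\lambda_n\ge0$, the identity in (A3) gives

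$$\|x_n-p\|^2-\|x_{n+1}-p\|^2\ge\frac{2\lambda_n(2-\theta-\lambda_n)}{2-\theta}\,a\ge\lambda_n(1-\theta\lambda_n)a.$$

Combining this with i) and ii), we obtain

$$\frac{\gamma_n\lambda_n(2\eta-\gamma_n\lambda_n)}{2\eta}\,e_n\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+2\eta(e_n-e_{n+1}).$$

The right-hand side is summable, so (10) forces the nonincreasing sequence $(e_n)_{n\ge0}$ to tend to $0$. The last two paragraphs of the proof of Proposition 2 now apply unchanged. □
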